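# Global Nash convergence of regret testing with alarms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Germano and Lugosi's theorem that there is an uncoupled randomized strategy of repeated play under which mixed action profiles converge almost surely to a Nash equilibrium. The theorem was stated for generic games. Our proof covers every finite game, and players need to observe only their own actions and payoffs. It rests on a variant of regret testing in which a player also resumes searching when its average payoff changes. We show as well that some change of procedure is needed: with the parameters stated in the September 2005 version of their paper, the original procedure fails to converge to equilibrium on an open set of games.

**Keywords** Regret testing; Uncoupled dynamics; Unknown games; Almost sure convergence. *JEL Classification* C72, C73, D83.

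## 1 Introduction

We describe a learning rule that, when used by all players of a finite game, makes their mixed actions converge with probability one to a single Nash equilibrium. A player who uses it knows its own action set and the date, and remembers its own choices and realized payoffs. It knows nothing else about the game.

For generic games, the existence of such a rule is the main result of Germano and Lugosi [7]. Their starting point is the *regret testing* of Foster and Young [6], in which a player holds a mixed action for a long period and replaces it at random if its regret is large. They add experimentation, let the regret threshold decrease over a sequence of regimes, and confine the search to shrinking neighborhoods. See Cesa-Bianchi and Lugosi [5, Chapter 7] and Talebi [11] for expositions.

Much of the difficulty in that analysis comes from satisfied players, who stay put while others search. Dealing with them takes a strong notion of genericity, a study of equilibrium correspondences of subgames, volume estimates for approximate equilibria, and bounds on the stationary distribution of a Markov chain.

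We keep the regimes and the local search of [7], and replace experimentation by an *alarm*. A player who fails the regret test keeps changing its mixed action for a while, and any player who sees its own average payoff change does the same. Players who influence one another then search together and stop together, so their search is just a sequence of independent guesses. A player whose search fails starts over and shrinks its neighborhoods more slowly. The proof consists of a Borel–Cantelli estimate and a deterministic argument that nobody starts over infinitely often. Beyond elementary probability, it uses only Nash's existence theorem and the Łojasiewicz inequality.

The idea of spreading dissatisfaction comes from earlier work. Hart and Mas-Colell [8] let players signal through observed actions, and obtain almost sure convergence to $\epsilon$-equilibria. Babichenko [3] obtains almost sure convergence to $\epsilon$-equilibria with signals carried by payoffs. In Young [14] and Marden, Young, and Pao [9], changes in payoffs transmit discontent, under an assumption that the players are interdependent. Our alarm is of this kind. Yongacoglu, Arslan, Pavel, and Yüksel [13] construct paths to equilibrium in arbitrary games by enlarging the set of unsatisfied players and then applying Nash's theorem with the others frozen, and we use Nash's theorem in the same way. Łojasiewicz-type inequalities are a familiar means of obtaining a single limit point in optimization [1]. Wang [12] uses one for a Nash-convergent update that is computed from the whole game.

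On the negative side, Hart and Mas-Colell [8] prove impossibility results for stationary strategies with bounded recall. Like the procedure of [7], ours has neither property.

Our main result is Theorem 1. It contains the existence assertions of Theorems 1, 2, and 3 of [7], and it gives exact convergence in non-generic games, which is left open in Section 5 of that paper. Theorem 1 of [7] is presented by its authors as an existence result, but its wording refers to one specific procedure. Proposition 1 shows that this literal statement is false, so it is the existence theorem that we prove. All references to statements in [7] are to the September 2005 version.

Section 2 defines the rule and Section 3 states its two basic properties. Section 4 gives the convergence theorem, and Section 5 discusses the original procedure. The proofs are in Section 6.

## 2 Preliminary definitions

Let $N$ denote both the set of players and their number. Player $i$ has a finite set $S_i$ of $K_i$ actions, a simplex $\Sigma_i$ of mixed actions, and a payoff function $\gamma^i:\prod_j S_j\to[0,1]$, extended multilinearly to $\Sigma=\prod_j\Sigma_j$. Put $K=\sum_iK_i$. For $J\subset N$, write $\Sigma_J=\prod_{j\in J}\Sigma_j$ and $x^J=(x^j)_{j\in J}$. All distances are in the maximum norm. The *regret* of $i$ at $x\in\Sigma$ is

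$$r^i(x)=\max_{a\in S_i}\gamma^i(a,x^{-i})-\gamma^i(x)\ \ge 0 .$$

The Nash equilibria are the common zeros of the $r^i$. Let $L$ be a Lipschitz constant for all these functions.

At time $t$, each player $i$ draws an action $s^i_t$ from a mixed action $\sigma^i_t$, independently of the others given the past, and receives $\gamma^i(s_t)$. We work in the *unknown game model*: $\sigma^i_t$ may depend only on $S_i$, on $t$, on $i$'s private randomization, and on $i$'s own past actions and payoffs.

Time is divided into *regimes* $\ell=1,2,\ldots$. Set

$$W_\ell=2^{\ell^2},\qquad \delta_\ell=2^{-\ell^3},\qquad T_\ell=2^{\ell^4}.$$

Regime $\ell$ consists of $\ell W_\ell$ *trials*, a trial of $\ell$ *periods*, and a period of $T_\ell$ plays. Throughout a period, player $i$ uses one mixed action $x^i$, which will almost surely have full support. At the end of the period it computes

$$\hat u^i_a=\frac1{T_\ell}\sum_t\frac{\mathbb I_{s^i_t=a}\,\gamma^i(s_t)}{x^i(a)},\qquad \hat u^i=\sum_a x^i(a)\,\hat u^i_a,\qquad \hat r^i=\max_a\hat u^i_a-\hat u^i, \tag{1}$$

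where $t$ runs over the period. The $\hat u^i_a$ are the usual bandit estimates [2], and $\hat u^i$ is the average payoff received.

For $1\le m\le\ell$, define a *radius* and a *tolerance* by

$$\rho_{\ell,m}=2^{-(\ell-m)/m^2},\qquad \epsilon_{\ell,m}=\frac{(\rho_{\ell,m})^m}{m}=\frac{2^{-(\ell-m)/m}}{m}. \tag{2}$$

**Definition 1** REGRET TESTING WITH ALARMS.

*1. Initialization:* Player $i$ chooses any *center* $c^i\in\Sigma_i$ and sets its *start date* to $m_i=1$.

*2. Loop:* In regime $\ell$, to *draw* means to choose a new mixed action uniformly from

$$B^i_\ell=\{x^i\in\Sigma_i:\ \|x^i-c^i\|\le\rho_{\ell,m_i}\}.$$

The player begins the regime *unsettled*. While unsettled, it begins each trial unalarmed and proceeds as follows.

(a) It draws a mixed action for the first period. At the end of that period it *objects* if $\hat r^i>\epsilon_{\ell,m_i}$, or if the trial is not among the first $m_iW_\ell$ of the regime.

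(b) It becomes *alarmed* when it objects, or when its values of $\hat u^i$ in two consecutive periods of the trial differ by more than $2\delta_\ell$. Until then it keeps its mixed action. From then on it draws anew for each remaining period of the trial.

(c) If it ends the trial unalarmed, it *settles*. It then keeps its mixed action for the rest of the regime, without objecting or becoming alarmed.

At the end of the regime, the player takes its last mixed action as the new center $c^i$. If it is still unsettled, it *restarts* by setting $m_i=\ell+1$.

In words, a player searches near its previous mixed action until it passes the regret test and then sees a quiet trial. If this does not happen by its deadline, it returns to the whole simplex in the next regime, since $\rho_{m,m}=1$.

## 3 Properties of regret testing with alarms

Say that $j\ne i$ *influences* $i$ if $\gamma^i(s)\ne\gamma^i(s')$ for some pure profiles $s,s'$ that differ only in the action of $j$. Let $A(i)$ consist of $i$ and all players from whom a chain of influences leads to $i$. Then $\gamma^i$ and $r^i$ depend only on the players in $A(i)$, and $A(k)\subset A(i)$ whenever $k\in A(i)$. These sets are used only in the analysis.

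We may suppose that the draws are prepared in advance. At the start of regime $\ell$, player $i$ generates a *list* of independent uniform points $Y^i_p\in B^i_\ell$, one for each of the $\ell^2W_\ell$ periods $p$. If it has to draw for period $p$, it uses $Y^i_p$. The *proposal* of a trial with first period $p$ is the profile $(Y^i_p)_{i\in N}$. Thus every unsettled player opens a trial with its part of the proposal.

Call regime $\ell$ *good* if the following three conditions hold.

**(G1)** In every period, with $x$ the profile played, $|\hat u^i-\gamma^i(x)|\le\delta_\ell$ and $|\hat r^i-r^i(x)|\le2\delta_\ell$ for all $i$.

**(G2)** If $x$ and $x'$ are played in consecutive periods of the regime, and some player who influences $i$ draws for the second of them, then $|\gamma^i(x)-\gamma^i(x')|>4\delta_\ell$.

**(G3)** For every $y\in\prod_iB^i_\ell$, any $W_\ell$ consecutive trials of the regime include one whose proposal is within $2^{1-\ell}$ of $y$.

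**Lemma 1** *Almost surely, all but finitely many regimes are good.*

This is the only probabilistic step in the convergence proof. The next lemma says that an alarm reaches exactly the players it concerns.

**Lemma 2** *In any trial of a good regime $\ell\ge N$, an unsettled player $i$ settles if and only if no player in $A(i)$ objects in that trial.*

## 4 Convergence in all games

**Theorem 1** *Let $\gamma$ be any finite $N$-player game. If every player uses regret testing with alarms, then almost surely $\lim_{t\to\infty}\sigma_t$ exists and is a Nash equilibrium of $\gamma$.*

**Remark.** (UNCOUPLEDNESS AND UNKNOWN GAMES). No parameter of the rule depends on the payoffs or on the number of players. A player who knows its payoff function and observes all actions can compute its realized payoffs. The rule is therefore also uncoupled under standard monitoring, and one proof serves for both models considered in [7].

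**Remark.** (RADIUS AND TOLERANCE). A late start date $m$ has two effects in (2). The tolerance decays slowly, so it absorbs the remaining movement of players who are already converging. The tolerance is also a high power of the radius, so a profile that passes the test has an exact equilibrium within the next search region. For each fixed $m$ the radii are summable, which yields a single limit even when the game has a continuum of equilibria.

**Remark.** (PLAUSIBILITY). Theorem 1 is an existence result. The rule requires a common clock, and its periods are made extremely long so that crude union bounds suffice.

## 5 The original procedure

We recall the features of *annealed localized experimental regret testing* [7, Definition 2] that matter here. In regime $\ell\ge2$, put $\epsilon=2^{-\ell}$ and $\lambda=\epsilon^\ell$. The regime has

$$M=2\left\lceil\frac{\log(2/\epsilon)}{\log(1/(1-\lambda))}\right\rceil$$

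periods, of a length $T\ge\epsilon^{-2}$. After each period, player $i$ computes its empirical regret $\max_a\frac1T\sum_t\big(\gamma^i(a,s_t^{-i})-\gamma^i(s_t)\big)$. If this is at least $\epsilon^{2/3}$, it redraws uniformly from $\Sigma_i$. Otherwise it redraws with probability at least $\lambda$. Such a draw is uniform either on $\Sigma_i$ or on the ball of radius $\sqrt\epsilon$ around the mixed action with which the player ended the previous regime.

**Proposition 1** *Suppose that player 1 has two actions, one of which strictly dominates the other. Under this procedure, almost surely, player 1 gives the dominated action probability at least $1/2$ in infinitely many periods. In particular, $\sigma_t$ does not converge to a Nash equilibrium.*

These games form a nonempty open set. They include games that are generic in the sense of [7], such as the one with $S_i=\{0,1\}$ and $\gamma^i(s)=s^i$, in which every subgame has a unique equilibrium, strict and hence regular.

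The cause of the failure is that a local experiment creates regret of order $\epsilon^{1/2}$, which exceeds the threshold $\epsilon^{2/3}$ for a global search. We make no claim about other choices of the parameters.

## 6 Proofs

We use the following classical fact.

**Łojasiewicz inequality.** *Let $X$ be a compact polytope, and let $R:X\to[0,\infty)$ be a maximum of finitely many polynomials, with nonempty zero set $Z$. Then there are an integer $d\ge1$ and a constant $b>0$ such that*

$$\operatorname{dist}(y,Z)^d\le b\,R(y)\qquad\text{for all }y\in X. \tag{3}$$

This is [4, Corollary 2.6.7], applied to the continuous semi-algebraic functions $R$ and $\operatorname{dist}(\cdot,Z)$. The values of $d$ and $b$ will not matter.

**Proof of Lemma 1.** Condition on the history before regime $\ell$, which fixes the sets $B^i_\ell$. We bound the probability that the regime is not good by a summable sequence that depends only on the game. The Borel–Cantelli lemma then gives the result.

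*Condition (G2).* Let $f$ be a nonzero polynomial on a unit cube, of degree at most one in each variable. Then, for some $\beta>0$,

$$\operatorname{vol}\{|f|\le\delta\}=O(\delta^\beta)\qquad\text{as }\delta\to0 .$$

This is clear for constant $f$. Otherwise write $f=g+vh$, where $v$ is one of the variables, $g$ and $h$ do not involve $v$, and $h\ne0$. Integrating over $v$ gives $\operatorname{vol}\{|f|\le\delta\}\le\operatorname{vol}\{|h|\le\sqrt\delta\}+2\sqrt\delta$, and induction on the number of variables applies.

Identify $\Sigma_i$ with a subset of $[0,1]^{K_i-1}$ by dropping one coordinate. Since $\rho_{\ell,m}\ge2^{-\ell}$, the set $B^i_\ell$ contains $(1-2^{-\ell})c^i+2^{-\ell}\Sigma_i$. Each list entry therefore has density at most $2^{O(\ell)}$. Now consider the finitely many polynomials

$$x^i(a)\qquad\text{and}\qquad\gamma^i(x)-\gamma^i(y^I,x^{N\setminus I}),$$

where $I\subset N$ contains a player who influences $i$. Each has degree at most one in each variable, and each is nonzero, the second by the definition of influence.

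Substitute distinct list entries, of the appropriate players, for the arguments $x^j$ and $y^j$. These entries are independent, so the result has absolute value at most $4\delta_\ell$ with probability at most $2^{O(\ell)-\beta\ell^3}$. There are $2^{O(\ell^2)}$ substitutions. Hence, outside an event of summable probability, all the results exceed $4\delta_\ell$ in absolute value. In that case (G2) holds, as we see by taking for $I$ the set of players who draw. Moreover, every list entry gives every action probability at least $\delta_\ell$.

*Condition (G1).* Condition further on such lists, and on the play before a given period. The summands defining $\hat u^i_a$ in (1) are then independent, with mean $\gamma^i(a,x^{-i})$ and variance at most $1/\delta_\ell$. By Chebyshev's inequality, $\hat u^i_a$ misses its mean by more than $\delta_\ell$ with probability at most $1/(T_\ell\delta_\ell^3)$. The total over all players, actions, and periods is at most $K\ell^2\,2^{\ell^2+3\ell^3-\ell^4}$, which is summable. If no such miss occurs, (G1) follows from (1).

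*Condition (G3).* Let $B=\prod_iB^i_\ell\subset[0,1]^K$. Choose at most $2^{\ell K}$ points of $B$ such that every point of $B$ is within $2^{-\ell}$ of one of them. For a chosen point $y$, the set $(1-2^{-\ell})y+2^{-\ell}B$ lies in $B$ and within $2^{-\ell}$ of $y$. The proposals fall in this set independently, each with probability at least $2^{-\ell K}$. Thus (G3) fails with probability at most $2^{\ell K}\,\ell W_\ell\exp(-2^{\ell^2-\ell K})$, which is summable. □

**Proof of Lemma 2.** We use induction over the trials of the regime, and show along the way that whenever a player $k$ is settled, so is every player in $A(k)$. This holds at the start, when nobody is settled. Consider a trial and an unsettled player $i$.

Suppose that nobody in $A(i)$ objects. Until one of these players is alarmed, all of them keep their mixed actions, so their expected payoffs stay constant. By (G1), their average payoffs change by at most $2\delta_\ell$. None of them can therefore be the first to become alarmed, and all of $A(i)$ is settled at the end of the trial.

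Suppose instead that some $j\in A(i)$ objects. Take a chain of influences $j=j_1,\ldots,j_n=i$ with $n\le N\le\ell$. Since $j$ is unsettled, the induction hypothesis shows that every player in the chain is unsettled. Player $j_1$ is alarmed at the end of period 1. If $h<n$ and $j_h$ is alarmed by the end of period $h$, then it draws for period $h+1$. By (G2) and (G1), the average payoff of $j_{h+1}$ changes by more than $2\delta_\ell$, so $j_{h+1}$ is alarmed by the end of period $h+1$. Hence $i$ becomes alarmed and does not settle.

The two cases prove the lemma for this trial and preserve the induction hypothesis. □

**Proof of Theorem 1.** By Lemma 1, we may fix a realization in which all large regimes are good. Let $J$ be the set of players who restart only finitely often.

*Step 1: the players in $J$ converge geometrically.* For $j\in J$, the start date is eventually constant, so the radii decay geometrically. Every mixed action that $j$ uses in a regime, including its next center, is within the current radius of the current center. Hence $\sigma^j_t$ has a limit $z^j$, and there is $q\in(0,1)$ such that

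$$\|\sigma^j_t-z^j\|\le q^\ell\qquad\text{for all }j\in J,\text{ all large }\ell,\text{ and all }t\text{ in regime }\ell. \tag{4}$$

Let $m_0$ be the largest final start date in $J$, with $m_0=0$ if $J$ is empty. In every large regime, each player in $J$ settles. By the deadline in (a), it does so within the first $m_0W_\ell$ trials.

*Step 2: $J=N$.* Suppose not. Among the players outside $J$, choose $i$ with $A(i)$ of least cardinality, and put $C=A(i)\setminus J$. For $k\in C$ we have $A(k)\subset A(i)$, and so $A(k)=A(i)$. By Lemma 2, in every large regime the members of $C$ settle in the same trial or not at all. They therefore restart together, infinitely often.

The regrets of these players depend only on $C\cup J$, so we may define

$$R(y)=\max_{k\in C}r^k(y,z^J),\qquad y\in\Sigma_C .$$

The zero set $Z$ of $R$ is the set of equilibria of the game among $C$ in which $J$ is frozen at $z^J$. It is compact, and nonempty by Nash's theorem [10]. Take $d$ and $b$ as in (3). By (G1) and (4), in any period of a large regime $\ell$, with $x$ the profile played,

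$$\Big|\max_{k\in C}\hat r^k-R(x^C)\Big|\le\eta_\ell:=2\delta_\ell+Lq^\ell. \tag{5}$$

Choose $m$ such that all members of $C$ restart at the end of regime $m-1$. Take it so large that everything said about large regimes holds for $\ell\ge m$, that $m>\max\{m_0,\,d,\,2^{d+1}b\}$, and that

$$\eta_\ell+L2^{1-\ell}\le\epsilon_{\ell,m}\qquad\text{for all }\ell\ge m. \tag{6}$$

The last requirement can be met because the left side decays at a fixed geometric rate, whereas $\epsilon_{\ell,m}\ge2^{-\ell/m}/\ell$.

We claim that, in every regime $\ell\ge m$,

$$\text{all members of }C\text{ have start date }m,\quad\text{and}\quad Z\cap\prod_{k\in C}B^k_\ell\ne\emptyset. \tag{7}$$

This holds for $\ell=m$, where $B^k_m=\Sigma_k$. Assume it for $\ell$. By (G3), one of the trials $m_0W_\ell+1,\ldots,(m_0+1)W_\ell$ has a proposal $y$ with $\operatorname{dist}(y^C,Z)\le2^{1-\ell}$, and thus $R(y^C)\le L2^{1-\ell}$. At that trial the players in $J$ are already settled, and the deadline of $C$ has not passed. If the members of $C$ are still unsettled, they open the trial with $y^C$, and by (5) and (6) none of them objects. They then settle, by Lemma 2. In either case they settle during regime $\ell$ and keep the start date $m$.

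Their new centers $c^C$ are the mixed actions with which they passed the regret test in the trial where they settled. By (5) and (6),

$$R(c^C)\le\epsilon_{\ell,m}+\eta_\ell\le2\epsilon_{\ell,m}.$$

By (3), (2), and the choice of $m$,

$$\operatorname{dist}(c^C,Z)^d\le\frac{2b}{m}\,(\rho_{\ell,m})^m\le\Big(\frac{\rho_{\ell,m}}2\Big)^d\le(\rho_{\ell+1,m})^d .$$

This proves (7) for $\ell+1$. So the members of $C$ never restart again, a contradiction.

*Step 3: the limit is an equilibrium.* By Steps 1 and 2, $\sigma_t$ converges to a profile $z$. Fix a player $i$, with final start date $m_i$. In every large regime $\ell$ it settles, and so it passes the regret test in some period. By (G1), during that period $r^i(\sigma_t)\le\epsilon_{\ell,m_i}+2\delta_\ell$. Letting $\ell\to\infty$ gives $r^i(z)=0$. □

**Proof of Proposition 1.** Let $p$ denote the probability that player 1 gives to its dominated action, and let $g\in(0,1]$ be the smallest payoff loss from using that action. Condition on the history before regime $\ell$, and use the notation of Section 5.

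Player 1 redraws after one of the first $M/2$ periods, except with probability at most $(1-\lambda)^{M/2}\le\epsilon/2$. At its first redraw, the new $p$ is uniform on a subinterval of $[0,1]$ of length at least $\sqrt\epsilon$. So $p\ge2\epsilon^{2/3}/g$, except with probability at most $2\epsilon^{1/6}/g$. Given such a $p$, Chebyshev's inequality shows that the dominated action has frequency at least $p/2$ in the next period, except with probability at most $4/(Tp)\le2\epsilon^{4/3}$.

If none of these exceptions occurs, the empirical regret in that period is at least $gp/2\ge\epsilon^{2/3}$. Player 1 then redraws from its whole simplex, and obtains $p\ge1/2$ with probability $1/2$. Thus, for all large $\ell$ and whatever the earlier history, regime $\ell$ produces a draw with $p\ge1/2$ with probability at least $1/3$. The probability that $n$ consecutive large regimes all fail to do so is at most $(2/3)^n$. Almost surely, then, there are infinitely many such draws. Every Nash equilibrium has $p=0$, which completes the proof. □
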